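# A short proof of the convergence rate of the semi-supervised greedy algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Zhou, Tang, Li, and Pan (2013) stated a fast learning rate for an orthogonal greedy algorithm whose dictionary is built from labeled and unlabeled inputs. This paper derives that rate from Hoeffding's lemma, a union bound and a random rounding of coefficients. The proof uses no covering numbers, empirical process inequalities or convergence theorems for greedy algorithms. For Mercer kernels, the rate is obtained under the original hypotheses. For general kernels the original statement is false, as we show by example. We prove it for these kernels with an explicit correction term and with smoothness imposed on the center variable.

*Keywords:* Semi-supervised learning; Greedy algorithm; Data-dependent hypothesis space; Randomized rounding; Generalization error

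## 1. Introduction

A kernel method can exploit unlabeled inputs by using them as additional centers. Chen, Zhou, Tang, Li, and Pan (2013) proposed to run the orthogonal greedy algorithm on the resulting dictionary. Their Theorem 1 asserts a learning rate that approaches $O(n^{-1})$ for smooth kernels and well approximated targets, where $n$ is the number of labels.

Two features of their analysis motivate this paper.

- *Imported results.* The argument combines the covering number estimate of Shi, Feng, and Zhou (2011), the localized concentration inequality of Wu, Ying, and Zhou (2007), and the greedy approximation theorem of Barron, Cohen, Dahmen, and DeVore (2008).
- *Unsampled centers.* The last theorem compares the greedy iterate with combinations of dictionary elements. Inequality (4.3) of Chen et al. applies it to a function whose centers need not be in the dictionary. For indefinite kernels this step can fail, and so can the conclusion.

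Our contributions are as follows.

- We give a short proof whose only probabilistic ingredients are Hoeffding's lemma and Markov's inequality. It loses no factor of $\log n$, and it improves the stated capacity exponent when the smoothness exceeds one.
- We obtain the stated rate for all Mercer kernels, and a corrected bound for nonsymmetric and indefinite kernels. Examples show that none of our changes to the statement can simply be omitted.

The ideas have several precedents. Unbiased random approximation is due to Maurey (see Pisier, 1981), and independent rounding is familiar from Raghavan and Thompson (1987). Weighted union bounds for regression appear in Barron (1991). The closest arguments are those of Huang, Cheang, and Barron (2008) and Klusowski and Barron (2016), who combine sampling with weighted countable covers and obtain rates with logarithmic factors. Multiscale decompositions are standard in entropy bounds for convex hulls (Carl, Kyrezi, & Pajor, 1999), and our capacity exponent is the one in the entropy bound of Siegel and Xu (2021). Song and Zhang (2011) used a representer theorem to remove a hypothesis error. The simplification here is to round the coefficients at all scales at once, so that one weighted $\ell_1$ norm controls both the rounding variance and the cost of the union bound.

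Section 2 recalls the algorithm. Section 3 states the theorem, and Section 4 contains its whole proof. Section 5 gives the counterexamples, which the proof does not use. Section 6 concludes.

## 2. The semi-supervised greedy algorithm

Let $\mathcal X\subset\mathbb R^d$ be compact, and let $\rho$ be a distribution on $\mathcal X\times[-M,M]$ with marginal $\rho_{\mathcal X}$. We observe independent pairs $\mathbf z=\{(x_i,y_i)\}_{i=1}^n$ from $\rho$, and further independent inputs $\mathbf x=\{x_i\}_{i=n+1}^{n+m}$ from $\rho_{\mathcal X}$.

Write $\|\cdot\|$ for the norm of $L^2_{\rho_{\mathcal X}}$, and let $f_\rho(x)=E[y\mid x]\in[-M,M]$. The risk $\mathcal E(f)=\int(f(x)-y)^2d\rho$ satisfies
$$\mathcal E(f)-\mathcal E(f_\rho)=\|f-f_\rho\|^2 .$$
Put $\langle f,g\rangle_n=\frac1n\sum_{i=1}^nf(x_i)g(x_i)$, with seminorm $\|\cdot\|_n$, and define $\|\cdot\|_{m+n}$ likewise from all the inputs. The empirical risk and its excess are
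$$\mathcal E_{\mathbf z}(f)=\|y-f\|_n^2,\qquad R_{\mathbf z}(f)=\mathcal E_{\mathbf z}(f)-\mathcal E_{\mathbf z}(f_\rho).$$
Let $\pi(f)$ be $f$ truncated to $[-M,M]$. Truncation is 1-Lipschitz and does not increase $R_{\mathbf z}$.

Let $K$ be continuous on $\mathcal X\times\mathcal X$. We write $K_u=K(u,\cdot)$ and call $u$ the center. Let $\mathcal H_{\mathbf z,\mathbf x}$ be the span of $K_{x_1},\dots,K_{x_{n+m}}$. For $f$ in this space, $\|f\|_{\ell_1}$ is the minimum of $\sum_i|\alpha_i|$ over the representations $f=\sum_i\alpha_iK_{x_i}$.

**Algorithm.** Fix $T>0$ and set $\hat f_0=0$. For $k=1,2,\dots$:

1. Among the functions $g=K_{x_i}/\|K_{x_i}\|_{m+n}$, choose $\phi_k$ to maximize $|\langle y-\hat f_{k-1},g\rangle_n|$.
2. Choose $\hat f_k$ to minimize $\mathcal E_{\mathbf z}$ on the span of $\phi_1,\dots,\phi_k$.
3. If $k\ge T$ and $\mathcal E_{\mathbf z}(\hat f_k)+\|\hat f_k\|_{\ell_1}\le\|y\|_n^2$, stop and return $\pi(\hat f_k)$.

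Ties may be resolved arbitrarily. Table 2.1 of Chen et al. prints "arg min" in the first step. We treat this as a misprint, since that rule never improves the fit after one iteration. The algorithm need not stop (Example 3), so a bound on its output concerns the runs that do stop.

## 3. Main result

The approximation assumption is that of Chen et al.

**Definition 1.** For $\lambda>0$, let $D(\lambda)$ be the infimum of
$$\|f-f_\rho\|^2+\lambda\sum_j|\alpha_j|$$
over all series $f=\sum_j\alpha_jK_{u_j}/\|K_{u_j}\|$ with $u_j\in\mathcal X$ and $(\alpha_j)\in\ell_1$. The target has *approximation exponent* $q\in(0,1]$ if $D(\lambda)\le c_q\lambda^q$ for some $c_q\ge1$ and all $\lambda>0$.

Since $\mathcal X$ is an arbitrary compact set, we express smoothness through Taylor polynomials, in the manner of Whitney. Fix a half-open cube $Q_0\supset\mathcal X$.

**Definition 2.** Let $s>0$. The kernel is *$C^s$ in its center* if for each $v\in\mathcal X$ there is a polynomial $P_v(u,x)$ in $u$, of degree less than $s$ and with bounded measurable coefficients in $x$, such that $P_v(v,x)=K(v,x)$ and
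$$|P_v(u,x)-P_{v'}(u,x)|\le c_s\bigl(|u-v|+|u-v'|\bigr)^s\tag{3.1}$$
for all $v,v',x\in\mathcal X$ and $u\in Q_0$.

By Taylor's theorem, this holds whenever $K$ is the restriction of a $C^s$ function on $\mathbb R^{2d}$. Chen et al. write their smoothness assumption as
$$|K(u,x)-K(u,x')|\le c_s|x-x'|^s.\tag{3.2}$$
For a symmetric kernel and any $s>0$, (3.2) implies (3.1) with $P_v(u,x)=K(v,x)$.

The effect of the unsampled centers is measured by
$$\eta=\sup_{u\in\mathcal X}\ \min_{h\in\mathcal H_{\mathbf z,\mathbf x}}\|K_u-h\|_n .$$

**Theorem 1.** *Suppose that $f_\rho$ has approximation exponent $q$, that $K$ is $C^s$ in its center, and that $0<k_0\le K\le k_1$. Let $T\ge n$ and $0<\delta<1$. With confidence $1-\delta$, any output of the algorithm satisfies*
$$\mathcal E(\pi(\hat f_k))-\mathcal E(f_\rho)\le\tilde c\left\{n^{-\frac{d+2s}{2d+2s}}+\Bigl(\log\frac2\delta+n\eta^2\Bigr)n^{-\frac q{2-q}}\right\},\tag{3.3}$$
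*where $\tilde c$ does not depend on $n,m,T,k$ or $\delta$.*

The bound asserted by Chen et al. is
$$\tilde c\,\log(1/\delta)\,n^{-\min\{\frac2{2+p},\frac q{2-q}\}},\qquad
p=\begin{cases}2d/(d+2s),&0<s\le1,\\ 2d/(d+2),&1<s\le1+d/2,\\ d/s,&s>1+d/2.\end{cases}\tag{3.4}$$
In every case $p\ge2d/(d+2s)$. Hence $\frac{d+2s}{2d+2s}\ge\frac2{2+p}$, strictly so when $s>1$. Theorem 1 therefore gives (3.4) for all $\delta\le1/2$ whenever $n\eta^2$ is bounded. The factor $\log(1/\delta)$ cannot be kept as $\delta\to1$ (Example 3).

In the usual situations the correction term vanishes.

**Proposition 1.** *We have $\eta=0$ in each of the following cases:*

*(a) $K$ is a Mercer kernel, that is, symmetric and positive semidefinite;*

*(b) the matrix of $K$ on the distinct labeled inputs is invertible;*

*(c) $\rho_{\mathcal X}$ has support $\mathcal X$, and $m$ exceeds a sample-dependent threshold, which is almost surely finite for each $n$.*

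**Proof.** View each $K_u$ as the vector of its values at $x_1,\dots,x_n$.

(a) Let $r\in\mathbb R^n$ be orthogonal to the dictionary, and put $F(u)=\sum_{i\le n}r_iK(u,x_i)$. The squared norm of $F$ in the reproducing kernel Hilbert space is $\sum_ir_iF(x_i)=0$. Thus $F=0$, so $r$ is orthogonal to every $K_u$.

(b) The dictionary interpolates every function at the labeled inputs.

(c) Finitely many of the vectors $K_u$ form a basis for the span of all of them. By continuity, they remain a basis when their centers are moved slightly. Almost surely the unlabeled sequence visits each of the corresponding neighborhoods. □

In particular, for Mercer kernels the rate (3.4) holds for every $m$ under the hypotheses printed by Chen et al. For general kernels, Example 1 shows that the term in $\eta$ cannot be dropped. Example 2 shows that (3.2) cannot replace (3.1).

## 4. Error analysis

We first bound the excess risk by $R_{\mathbf z}$ on an $\ell_1$ ball, and then bound $R_{\mathbf z}(\hat f_k)$. The letter $C$ denotes constants that depend only on $\mathcal X,K,s,M,q$ and $c_q$.

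Hoeffding's lemma (Hoeffding, 1963) states that a centered random variable $\zeta$ with values in an interval of length $2M$ satisfies $Ee^{t\zeta}\le e^{t^2M^2/2}$ for all real $t$. Let $h$ be a function that depends on the inputs only, and put $r_i=h(x_i)-f_\rho(x_i)$. Then
$$nR_{\mathbf z}(h)=\sum_{i=1}^n\bigl[r_i^2-2r_i(y_i-f_\rho(x_i))\bigr].$$
The labels are independent given the inputs, so
$$E\bigl[e^{tnR_{\mathbf z}(h)}\mid x_1,\dots,x_{n+m}\bigr]\le\exp\bigl\{(t+2t^2M^2)\,n\|h-f_\rho\|_n^2\bigr\}.\tag{4.1}$$

### 4.1. The sample error

**Lemma 1.** *Fix countably many measurable functions $\psi_a$ with $|\psi_a|\le1$, and numbers $\tau_a>0$ such that $Z=\prod_a\coth(n\tau_a^2/2)$ is finite. Put $L(c)=\sum_a\tau_a|c_a|$. With confidence $1-\delta$, every finite sum $f=\sum_ac_a\psi_a$ satisfies*
$$\|\pi(f)-f_\rho\|^2\le8R_{\mathbf z}(f)+(10+32M^2)L(c)+\frac{32M^2}n\log\frac Z\delta .$$

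**Proof.** Fix a function $g$ with $|g|\le M$. Apply (4.1) with $t=-1/(4M^2)$, for which $t+2t^2M^2=-1/(8M^2)$. Average over the inputs, using $e^{-r}\le1-r/2$ for $r=(g-f_\rho)^2/(8M^2)\in[0,1/2]$. This gives
$$E\exp\Bigl\{-\frac{nR_{\mathbf z}(g)}{4M^2}\Bigr\}\le\Bigl(1-\frac{\|g-f_\rho\|^2}{16M^2}\Bigr)^n\le\exp\Bigl\{-\frac{n\|g-f_\rho\|^2}{16M^2}\Bigr\}.\tag{4.2}$$

Consider the countably many finitely supported vectors $b$ with $b_a\in\tau_a\mathbb Z$, and write $g_b=\sum_ab_a\psi_a$. We have
$$\sum_be^{-nL(b)}\le\prod_a\sum_{l\in\mathbb Z}e^{-n\tau_a^2|l|}=Z .$$
For each $b$, apply Markov's inequality to (4.2) with $g=\pi(g_b)$ and failure probability $\delta e^{-nL(b)}/Z$. Since $R_{\mathbf z}(\pi(g_b))\le R_{\mathbf z}(g_b)$, with confidence $1-\delta$ every $b$ satisfies
$$\|\pi(g_b)-f_\rho\|^2\le4R_{\mathbf z}(g_b)+16M^2L(b)+\frac{16M^2}n\log\frac Z\delta.\tag{4.3}$$

Fix a sample for which this holds, and a finite sum $f=\sum_ac_a\psi_a$. Round each $c_a$ independently to one of the two neighboring points $b_a$ of $\tau_a\mathbb Z$, with probabilities chosen so that $E_bb_a=c_a$. Coefficients already in $\tau_a\mathbb Z$ stay fixed. Rounding never reverses a sign, so $E_b|b_a|=|c_a|$. Also $|b_a|\le|c_a|+\tau_a$, whence
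$$\operatorname{Var}b_a\le(|c_a|+\tau_a)|c_a|-c_a^2=\tau_a|c_a|.$$
At each point $x$, therefore, $g_b(x)$ has mean $f(x)$ and variance at most $L(c)$. Consequently
$$E_bL(b)=L(c),\qquad E_b\|g_b-f\|^2\le L(c),\qquad E_bR_{\mathbf z}(g_b)\le R_{\mathbf z}(f)+L(c).$$
Insert (4.3) into
$$\|\pi(f)-f_\rho\|^2\le2\|\pi(g_b)-f_\rho\|^2+2\|g_b-f\|^2$$
and average over $b$. □

Suitable functions $\psi_a$ come from a telescoping sum.

**Lemma 2.** *There are disjoint index sets $A_0,A_1,\dots$ with $|A_j|\le C2^{jd}$, and measurable functions $\psi_a$ with $|\psi_a|\le1$, such that every $K_u$ has a uniformly convergent expansion*
$$K_u=\sum_{j\ge0}\sum_{a\in A_j}c_a(u)\psi_a,\qquad\sum_{a\in A_j}|c_a(u)|\le C2^{-js}.$$

**Proof.** In each half-open dyadic subcube $Q$ of $Q_0$ that meets $\mathcal X$, choose $v(Q)\in Q\cap\mathcal X$. Put $\Delta_Q=P_{v(Q)}-P_{v(Q')}$, where $Q'$ is the parent of $Q$, and put $\Delta_{Q_0}=P_{v(Q_0)}$. If $Q$ has generation $j$, then $|\Delta_Q|\le C2^{-js}$ on $Q\times\mathcal X$. This follows from (3.1) for $j\ge1$, and from boundedness for $j=0$.

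Let $\xi_Q(u)\in[0,1)^d$ be the rescaled coordinate on $Q$. All norms on the polynomials of degree less than $s$ are equivalent, so
$$\Delta_Q(u,x)=C'2^{-js}\sum_{|\gamma|<s}\xi_Q(u)^\gamma\,\psi_{Q,\gamma}(x),\qquad|\psi_{Q,\gamma}|\le1,$$
with $C'$ independent of $Q$. Let $A_j$ consist of the pairs $(Q,\gamma)$ of generation $j$. Set $c_{Q,\gamma}(u)=C'2^{-js}\xi_Q(u)^\gamma$ for $u\in Q$, and zero otherwise.

Each $u\in\mathcal X$ lies in exactly one cube $Q$ of generation $j$, which gives the coefficient bound. The sum through generation $j$ telescopes to $P_{v(Q)}(u,\cdot)$. By (3.1), this is within $C2^{-js}$ of $P_u(u,\cdot)=K_u$. □

**Proposition 2.** *With confidence $1-\delta$, every finite sum $f=\sum_i\alpha_iK_{u_i}$ with $u_i\in\mathcal X$ and $\sum_i|\alpha_i|\le M^2$ satisfies*
$$\|\pi(f)-f_\rho\|^2\le8R_{\mathbf z}(f)+Cn^{-\frac{d+2s}{2d+2s}}+\frac{32M^2}n\log\frac1\delta .$$

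**Proof.** By Lemma 2, $f=\sum_ac_a\psi_a$ with $\sum_{a\in A_j}|c_a|\le C2^{-js}$. Choose the integer $J$ with $2^J\le n^{1/(2d+2s)}<2^{J+1}$, and set
$$w_i=\frac{2^{is}}{1+i^2}\quad(i\in\mathbb Z),\qquad\tau_a=\frac{w_{j-J}}{\sqrt n}\quad(a\in A_j).$$
Then
$$L(c)\le C\,\frac{2^{-Js}}{\sqrt n}\sum_{i\in\mathbb Z}\frac1{1+i^2},\qquad
\frac{\log Z}n\le C\,\frac{2^{Jd}}n\sum_{i\in\mathbb Z}2^{id}\log\coth\frac{w_i^2}2 .$$
The last series converges, because $\log\coth(w_i^2/2)$ is $O(|i|)$ as $i\to-\infty$ and $O(e^{-w_i^2})$ as $i\to+\infty$. Both $2^{-Js}/\sqrt n$ and $2^{Jd}/n$ are at most $Cn^{-(d+2s)/(2d+2s)}$. Apply Lemma 1 to the partial sums of the expansion and pass to the uniform limit. □

### 4.2. The hypothesis and approximation errors

**Lemma 3.** *For $k\ge n$, the iterate $\hat f_k$ minimizes $\mathcal E_{\mathbf z}$ on $\mathcal H_{\mathbf z,\mathbf x}$.*

**Proof.** Once an iterate is a minimizer, so are all later ones. If $\hat f_{l-1}$ is not a minimizer, its residual is not orthogonal to the whole dictionary, and hence not to $\phi_l$. The residual is orthogonal to $\phi_1,\dots,\phi_{l-1}$, so $\phi_l$ increases the dimension of their span in $\mathbb R^n$. After $n$ such steps the residual is zero. □

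**Proposition 3.** *With confidence $1-2\delta$, for all $k\ge n$,*
$$R_{\mathbf z}(\hat f_k)\le C\Bigl(1+\log\frac1\delta+n\eta^2\Bigr)n^{-\frac q{2-q}}.$$

**Proof.** Set $\lambda=n^{-1/(2-q)}$, so that $\lambda^{2q-2}=n\lambda^q\ge1$. Since $\|K_u\|\ge k_0$, Definition 1 provides a nonrandom $f_*=\sum_j\beta_jK_{u_j}$ with
$$\|f_*-f_\rho\|^2\le2c_q\lambda^q,\qquad B:=\sum_j|\beta_j|\le2c_qk_0^{-1}\lambda^{q-1}.$$
Put $U=(k_1B+M)^2$. Then $(f_*-f_\rho)^2\le U$, and both $B^2$ and $U$ are at most $Cn\lambda^q$. From $e^r\le1+2r$ on $[0,1]$ we get
$$E\exp\{n\|f_*-f_\rho\|_n^2/U\}\le\exp\{2n\|f_*-f_\rho\|^2/U\}.$$
By Markov's inequality, with confidence $1-\delta$,
$$\|f_*-f_\rho\|_n^2\le4c_q\lambda^q+\frac Un\log\frac1\delta.\tag{4.4}$$

Let $h\in\mathcal H_{\mathbf z,\mathbf x}$ be closest to $f_\rho$ in $\|\cdot\|_n$. The empirical distance from $f_*$ to $\mathcal H_{\mathbf z,\mathbf x}$ is at most $B\eta$, so
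$$\|h-f_\rho\|_n^2\le2\|f_*-f_\rho\|_n^2+2B^2\eta^2.\tag{4.5}$$
The function $h$ depends only on the inputs. Apply Lemma 3, then (4.1) with $t=1/(4M^2)$ and Markov's inequality. With confidence $1-\delta$,
$$R_{\mathbf z}(\hat f_k)\le R_{\mathbf z}(h)\le\frac32\|h-f_\rho\|_n^2+\frac{4M^2}n\log\frac1\delta.\tag{4.6}$$
Combine (4.4)–(4.6), using $B^2,U\le Cn\lambda^q$ and $1/n\le\lambda^q=n^{-q/(2-q)}$. □

### 4.3. The learning rate

**Proof of Theorem 1.** If the algorithm stops at step $k$, then $k\ge T\ge n$ and $\|\hat f_k\|_{\ell_1}\le\|y\|_n^2\le M^2$. Propositions 2 and 3 therefore both apply to $\hat f_k$. Use them with $\delta/3$ in place of $\delta$, and substitute the second bound into the first. Since $1+\log(3/\delta)\le4\log(2/\delta)$ and $n^{-1}\le n^{-q/(2-q)}$, this yields (3.3). □

## 5. Counterexamples to the uncorrected statement

**Example 1 (unsampled centers).** Let
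$$\mathcal X=\{0,1,2\},\qquad K(u,x)=1+u(u-1)x,\qquad y=1+2x,\qquad M=5,$$
and let $\rho_{\mathcal X}$ be uniform on $\{0,1\}$. Then $1\le K\le5$, and (3.1) and (3.2) hold for every $s$. Since $f_\rho=K_2$, we may take $q=1$. All the hypotheses of Chen et al. are satisfied.

The dictionary contains only the constant function $1$. Every iterate with $k\ge1$ is therefore the mean label $\bar y\ge1$, and
$$\mathcal E_{\mathbf z}(\hat f_k)+\|\hat f_k\|_{\ell_1}=\|y\|_n^2-\bar y^2+\bar y\le\|y\|_n^2 .$$
The algorithm always stops. Its excess risk is at least $\operatorname{Var}y=1$ for every $n$ and $m$, which contradicts (3.4). Here $\eta^2$ is the empirical variance of the labels, so the correction term in (3.3) has the right order.

If the point $2$ is given mass $\varepsilon/(n+m)$, it is missed with probability at least $1-\varepsilon$, and the excess risk is then at least $1-\varepsilon$. So even full support does not yield (3.4) with a constant determined by the parameters in the hypotheses.

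**Example 2 (smoothness in the second variable only).** For $l\ge1$ put
$$N_l=2^{2^l},\qquad\varepsilon_l=N_l^{-1/10},\qquad I_l=\{1/j:N_l\le j<2N_l\}.$$
Let $\mathcal X=\{0\}\cup\bigcup_lI_l$, and give each point of $I_l$ mass $2^{-l}/N_l$. List the functions $1-\varepsilon_l\mathbf 1_S$, $S\subset I_l$, by increasing level $l$. Assign them as $K_u$ to the nonzero points $u\in\mathcal X$ in decreasing order, and set $K_0=1$.

This kernel is continuous, with $k_0=1-\varepsilon_1$ and $k_1=1$. Each point of $I_l$ is at distance at least $1/(4N_l^2)$ from the rest of $\mathcal X$, so (3.2) holds with $s=1/20$. Take $y\equiv1$ and $M=1$. Then $f_\rho=K_0$ and $q=1$, so (3.4) predicts an error $o(n^{-1/2})$.

Let $n=N_l$, let $S_*=I_l\setminus\{x_1,\dots,x_n\}$, and put $g_*=1-\varepsilon_l\mathbf 1_{S_*}$. We compare the scores $\sigma(g)=\langle1,g\rangle_n/\|g\|$ of the functions $K_u$. The following hold with probability tending to one as $l\to\infty$.

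- The expected number of labeled inputs in $I_l$ is $2^{-l}n$, so $\rho_{\mathcal X}(S_*)\ge2^{-l-1}$. Hence $\sigma(g_*)\ge1+n^{-1/10}/(4\log_2n)$.
- Every other $g$ of level $l$ scores less. This is clear if $S\subsetneq S_*$. If $S$ contains $t\ge1$ labeled points, then $\langle1,g\rangle_n\le1-\varepsilon_lt/n$, while $\|g\|\ge\|g_*\|(1-4\cdot2^{-l}\varepsilon_lt/n)$.
- The other levels score at most $1+O(n^{-1/5})$. Indeed, $\sigma(g)\le1+k_0^{-1}|\langle1,g\rangle_n-\int g\,d\rho_{\mathcal X}|$. At higher levels this difference is at most $\varepsilon_{l+1}=n^{-1/5}$. The lower levels involve at most $2\sqrt n$ points, and by Cauchy–Schwarz the total absolute error of their empirical masses has mean at most $\sqrt2\,n^{-1/4}$.

Now take $m$ sufficiently large in terms of $n$. With high probability $g_*$ is in the dictionary, $\|K_u\|_{m+n}$ is uniformly close to $\|K_u\|$, and $\eta=0$ by Proposition 1(c). The first iterate is then $g_*$, which fits the labels exactly and has $\ell_1$ norm at most $1$. If later ties are resolved by keeping the current iterate, the algorithm returns $g_*$. Its excess risk is
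$$\varepsilon_l^2\rho_{\mathcal X}(S_*)\ge\frac{n^{-1/5}}{2\log_2n},$$
which contradicts (3.4).

**Example 3 (confidence and stopping).** Let $K\equiv1$. Suppose that $n=1$ and that $y$ is uniform on $\{1,3\}$, independently of $x$. The algorithm always stops with excess risk $1$, whereas (3.4) tends to zero as $\delta\to1$. If instead $y\equiv1/2$, then $\|\hat f_k\|_{\ell_1}=1/2>\|y\|_n^2$ for all $k\ge1$, and the algorithm never stops.

## 6. Conclusion and discussion

The learning rate follows from three facts. After $n$ steps the greedy iterate is a least squares solution. The stopping rule places it in a fixed $\ell_1$ ball. On that ball, unbiased rounding reduces generalization to a countable union bound. We end with two remarks.

1. *The role of the unlabeled data.* Unlabeled inputs enter (3.3) only through $\eta$, which cannot increase as they are added. The regularity conditions on $\mathcal X$ and $\rho_{\mathcal X}$ in Xiao and Zhou (2010) and Shi et al. (2011) serve a related purpose, since they place sampled centers near arbitrary ones.

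2. *A shortcut when $\eta=0$.* Since $D(\lambda)\to0$, some sequence of kernel series converges to $f_\rho$ almost everywhere. If $\eta=0$, each of them agrees at the labeled inputs with a member of $\mathcal H_{\mathbf z,\mathbf x}$. Subspaces of $\mathbb R^n$ are closed, so almost surely $f_\rho$ does too. Lemma 3 then gives $R_{\mathbf z}(\hat f_k)\le0$. For Mercer kernels, Proposition 3 is thus unnecessary, and Proposition 2 bounds the error of any output by $C\{n^{-(d+2s)/(2d+2s)}+n^{-1}\log(1/\delta)\}$, whatever the value of $q$. This gives no guarantee that the stopping rule is met.
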